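# Sharp error bounds for Expectation-Propagation at every smoothness and every order

Claude

*Autonomous unpublished manuscript*

## Abstract

Dehaene and Barthelmé proved that Gaussian Expectation Propagation (EP) recovers a posterior mean and variance to $O(n^{-2})$, in one dimension, when every site is strongly log-concave and has bounded log-derivatives of orders 3 to 6. We determine the worst-case rate of EP for log-concave sites of any Hölder smoothness $s>2$, when moments are matched up to any order $k\ge2$. The bounds hold at every fixed point, allow the dimension $d$ to grow with $n$, and have matching lower bounds. For $s\ge k+2$ and $d\le c\sqrt n$, the error on the mean, the covariance and smooth predictions is $O((d/n)^k)$. In particular, Gaussian EP needs exactly four derivatives to reach $n^{-2}$ on the mean, and three on the variance. Under the original hypotheses, matching five moments gives $n^{-9/2}$ and $n^{-5}$, whereas no expansion at the mode can guarantee better than $n^{-5/2}$ for the mean.

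## Introduction

Expectation Propagation [1] approximates a product of factors by repeatedly matching moments. Dehaene and Barthelmé [2] gave a finite-sample explanation of its accuracy: with $n$ factors, the mean of a Gaussian fixed point is within $O(n^{-2})$ of the true mean, while the mode can be off by order $n^{-1}$.

Their theorem is one-dimensional, uses six derivatives, and requires every factor to be strongly log-concave, which excludes logistic and probit likelihoods. It has no matching lower bound for EP and covers only the Gaussian family. They also ask for bounds on prediction errors.

This article addresses these points together. We find the exact exponent of the error as a function of the smoothness of the factors and of the number of matched moments. Section 1 describes the algorithm and earlier work. Section 2 outlines the argument and states the theorems. Full proofs are in the Supplement.

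## 1 Background

The target is a density on $\mathbb R^d$ which factorizes into $N$ *sites*:
$$p(x)\propto\prod_{i=1}^N e^{-\phi_i(x)} .$$
We write $x^\star$ for its mode and $H=\sum_i\nabla^2\phi_i(x^\star)$. The parameter $n\ge N$ measures the amount of data, so one site may hold many observations.

### 1.1 Approximations built at the mode

The simplest approximation is $\mathcal N(x^\star,H^{-1})$. It can be refined with higher derivatives at $x^\star$. Katsevich [5] analyses a skew correction. Katsevich and Katsevich [6] give expansions of every order $J$, which approximate smooth expectations to $O(d^{J+1}/n^J)$, up to logarithms, under smoothness of order $2J+2$. Their results extend beyond $d\approx\sqrt n$, which ours do not. All such methods see the sites only near the mode, and Theorem 2 shows what this costs.

### 1.2 Earlier bounds for EP and variational inference

Besides [2], Dehaene and Barthelmé [3] showed that Gaussian EP is asymptotically exact in the large-data limit. For Gaussian variational inference, Katsevich and Rigollet [4] use four derivatives to bound the mean error by $d^3/n^2$ and the covariance error, in operator norm, by $d^2/n^2$. They assume $d\lesssim\sqrt n$ and do not need convexity.

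We use two ideas from earlier work. Opper, Paquet and Winther [7] observed that moment matching cancels the first-order correction to EP; a similar orthogonality drives [4]. From [2] we take the method of summing integration-by-parts identities over the hybrids, and of deducing the error on the mean from the error on the variance.

### 1.3 The EP algorithm of order $k$

Let $\mathcal P_k$ be the polynomials of degree at most $k$. *EP of order $k$* is Minka's algorithm with site-approximations $e^{-P_i}$, $P_i\in\mathcal P_k$, on a domain $\Omega$. Such exponential families are classical in density estimation [8]. The global approximation and the *hybrids* are
$$q\propto 1_\Omega\, e^{-\sum_jP_j},\qquad h_i\propto 1_\Omega\, e^{-\phi_i-\sum_{j\ne i}P_j}.$$
An update changes $P_i$ so that $q$ takes the moments of $h_i$ up to order $k$.

For $k=2$ we take $\Omega=\mathbb R^d$, which is ordinary Gaussian EP. For $k\ge3$, moment matching on the whole space may have no solution [9]. We then take $\Omega$ to be the window
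$$W=\{x:\ |H^{1/2}(x-x^\star)|\le L\},$$
with $L$ specified in Section 2. Errors are always measured against the untruncated target.

### 1.4 Fixed points

A *fixed point* is a family $(P_i)$ for which $q$ and all the $h_i$ are probability densities with the same moments up to order $k$. When $k=2$, we also require the cavity precisions $\sum_{j\neq i}\nabla^2P_j$ to be positive semidefinite. This holds whenever the cavities are proper, and it is automatic in the setting of [2, Section B.1]. We do not assume that a fixed point is unique or close to the target.

### 1.5 Notation

The mean and covariance are $\mu,\Sigma$ for $p$ and $\mu_{EP},\Sigma_{EP}$ for $q$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix or tensor, $\|\cdot\|_{\rm tr}$ for the trace norm, and $\|\cdot\|_{r,\nu}$ for the norm of $L^r(\nu)$.

## 2 Results

Fix $k\ge2$ and real numbers $s>2$ and $\beta,K>0$. Let $s_0=\lceil s\rceil-1$. We make two hypotheses.

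**(H1)** Every $\phi_i$ is convex, and $H\succeq n\beta I$.

**(H2)** Every $\phi_i$ is $C^{s_0}$, and there are $K_i\geq0$ with $\sum_iK_i\le nK$ such that, for all $x,y$,
$$\|\nabla^j\phi_i(x)\|\le K_i\quad(3\le j\le s_0),\qquad \|\nabla^{s_0}\phi_i(x)-\nabla^{s_0}\phi_i(y)\|\le K_i|x-y|^{s-s_0}.$$

The hypotheses of [2] imply these with $d=1$, $N=n$ and $s=6$. Here positive curvature is required only of the whole target, and only at its mode. Logistic and probit sites with covariates of bounded norm are log-concave and satisfy (H2) for every $s$.

The rates are governed by
$$a=\min(s,k+1),\qquad b=\min(s,k+2),\qquad \kappa=\frac{a-2}{a+k-3}\le\frac12 .$$
Note that $\kappa=1/2$ as soon as $s\ge k+1$. We set $L=\rho\, n^{\kappa/2}$ for a small constant $\rho$, and consider dimensions $d\le cn^\kappa$. For Gaussian EP, the window appears only in the proof.

### 2.1 Fixed points stay close to the Taylor expansion

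We work in the coordinates $z=H^{1/2}(x-x^\star)$ and write $\psi_i(z)=\phi_i(x)$. Set
$$w_i=\frac{K_i}{nK},\qquad \delta=\sqrt{d/n},\qquad \epsilon=\sqrt n\,\delta^{a-1},\qquad \epsilon'=\delta^{b-2}.$$
Since $a\le b\le a+1$, we have $\epsilon/\sqrt n\le\epsilon'\le\epsilon$.

Write $\psi_i=T_i+R_i=\tilde T_i+\tilde R_i$, where $T_i\in\mathcal P_k$ and $\tilde T_i\in\mathcal P_{k+1}$ are the Taylor polynomials at $0$ of degrees $\lceil a\rceil-1$ and $\lceil b\rceil-1$. The hypotheses give
$$\frac{|\nabla R_i(z)|}{|z|}+\|\nabla^2R_i(z)\|\le Cw_i\Big(\frac{|z|}{\sqrt n}\Big)^{a-2},\qquad \|\nabla^2\tilde R_i(z)\|\le Cw_i\Big(\frac{|z|}{\sqrt n}\Big)^{b-2}.\tag{1}$$

Dropping the index $i$ means summing over sites, so $w=\sum_iw_i\le1$. Up to a constant, each of $T$ and $\tilde T$ equals $|z|^2/2$ plus homogeneous terms $T^{(j)}$ of degrees $j\ge3$, with
$$\frac{|\nabla T^{(j)}(z)|}{|z|}+\|\nabla^2T^{(j)}(z)\|\le Cw\Big(\frac{|z|}{\sqrt n}\Big)^{j-2}.\tag{2}$$

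Finally, put $D_i=P_i-T_i$ and $\eta_i=D_i-R_i$. On $\Omega$,
$$q\propto e^{-T-D},\qquad h_i\propto q\,e^{\eta_i},\qquad p\propto q\,e^{\eta}.$$

The first step is to show that, at every fixed point, $D_i$ has fluctuations of size at most $Cw_i\epsilon$. For $k=2$ this follows from convexity. For $k\ge3$, a fixed point could a priori have several modes or concentrate near a hypersurface. We exclude this with an inequality of Nazarov, Sodin and Volberg [10].

### 2.2 Computing the error of a fixed point

To first order, $E_pS-E_qS$ is the sum of the differences $E_{h_i}S-E_qS$. These vanish when $S\in\mathcal P_k$, so the error on such statistics has order $\epsilon^2$.

The space $\mathcal P_k$ is also stable under differentiation along affine vector fields. Integrating by parts along linear fields bounds the trace norm of the covariance error by $C\epsilon^2$. Constant fields then bound the mean error by $C\epsilon\epsilon'$. In the original coordinates, this gives our main result.

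**Theorem 1 (Accuracy of all fixed points).** *For every sufficiently small $\rho>0$ there are $c,C>0$, depending only on $k,s,\beta,K,\rho$, with the following property. Under (H1) and (H2), if $d\le cn^\kappa$, then EP of order $k$ has a fixed point, and every fixed point satisfies*
$$|\mu-\mu_{EP}|\le\frac{|H^{1/2}(\mu-\mu_{EP})|}{\sqrt{n\beta}}\le C\Big(\frac dn\Big)^{(a+b-3)/2},\tag{3}$$
$$\|\Sigma-\Sigma_{EP}\|_{\rm tr}\le\frac{\|H^{1/2}(\Sigma-\Sigma_{EP})H^{1/2}\|_{\rm tr}}{n\beta}\le C\Big(\frac dn\Big)^{a-1}.\tag{4}$$
*Moreover, for every $g\in C^{k+1}(\mathbb R^d)$ with $\|\nabla^jg\|\le1$ for $1\le j\le k+1$,*
$$|E_pg-E_qg|\le C\Big(\frac dn\Big)^{(a+b-3)/2}.\tag{5}$$

Taking for $g$ the likelihood of a new observation turns (5) into a bound on prediction error. None of these rates can be improved.

**Theorem 2 (Lower bounds).** *Let $\beta=K=1$ and fix a sufficiently small $\rho$. There are $c,c'>0$ such that the following holds for all positive integers $n$ and $d\le cn^\kappa$, within the class of targets made of $n$ identical $\frac12$-strongly log-concave sites satisfying (H1) and (H2).*

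*(i) For each of (3), (4) and (5), there is a target (and a function $g$) for which, at every fixed point, the leftmost quantity is at least $c'$ times the stated power of $d/n$.*

*(ii) There are two targets whose sites coincide near their common mode and whose means differ by at least $c'(d/n)^{(s-1)/2}$.*

The exact worst-case exponents of $d/n$ are therefore:

| Smoothness | Mean and predictions | Covariance |
|---|---|---|
| $2<s\le k+1$ | $s-\frac32$ | $s-1$ |
| $k+1\le s\le k+2$ | $\frac12(s+k-2)$ | $k$ |
| $s\ge k+2$ | $k$ | $k$ |

For large $n$, the case $k=2$, $d=1$ contains both EP rates of [2]. To recover their bound on precisions, apply (4) with $n$ replaced by $H/\beta\ge n$, which preserves the hypotheses. Since $H\Sigma$ and $H\Sigma_{EP}$ are bounded below (Lemma 1 and Proposition 4), we get $|\Sigma^{-1}-\Sigma_{EP}^{-1}|\le Cn^{3-a}$ whenever $s\ge3$. This is $O(1)$ for $k=2$.

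Theorem 2(ii) applies to every method that uses only derivatives at the mode. Relative to the posterior radius $\delta$, such a method has worst-case mean error at least of order $\delta^{s-2}$. EP of order $k\ge s-1$ achieves the square, $\delta^{2(s-2)}$. Gaussian EP already beats all these methods, in the worst case, whenever $s<5$.

## 3 Conclusion

We have determined how the worst-case error of EP depends on smoothness and on the number of matched moments. The rate $n^{-2}$ is optimal for Gaussian EP and holds under much weaker hypotheses than those of [2]. Each further moment gains a factor $d/n$ as long as $s\ge k+2$.

Our results concern fixed points, and do not address the convergence or the cost of the iteration. For $k\ge3$ the updates require numerical moment matching on a window. We have not optimized the constants, and we do not claim that the range $d\le cn^\kappa$ is the largest possible.

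# Supplementary information

We use the coordinates $z$, so $W$ is the ball of radius $L$. Constants $C,c_1,c_2,\dots$ depend only on $k,s,\beta,K$. We first choose $\rho\le1$ small, then $c$ small. The definition of $L$ gives $L^{k-1}(L/\sqrt n)^{a-2}=\rho^{a+k-3}\le\rho$, so
$$\epsilon\le\frac{\sqrt d}{L}\cdot L\Big(\frac L{\sqrt n}\Big)^{a-2},\qquad L\Big(\frac L{\sqrt n}\Big)^{a-2}\le\rho L^{2-k}.\tag{6}$$
Reducing $c$ therefore makes $1/n$, $d/L^2$, $d^2/n$ and $\epsilon$ as small as we wish.

The letter $\tau$ denotes a *negligible* bound, of the form $Cn^Ce^{-L^2/100}$. A sum of $N$ negligible terms is negligible. For small $c$, $\tau$ is below any prescribed power of $1/n$.

## A Distributions close to a Gaussian

Let $\gamma$ be the standard Gaussian and $\pi$ its conditioning on $W$. We use five published facts.

* **(F1)** For Lipschitz $G$ and $r\ge2$, $\|G-E_\pi G\|_{r,\pi}\le\sqrt r\,\|\nabla G\|_{r,\pi}$. This is the moment form [12] of the logarithmic Sobolev inequality for strongly log-concave measures [11].
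* **(F2)** For a polynomial $S$ of degree $m$ and $r\ge2$, $\|S\|_{r,\gamma}\le(r-1)^{m/2}\|S\|_{2,\gamma}$ and $\|\nabla S\|_{2,\gamma}\le\sqrt m\|S\|_{2,\gamma}$ [13].
* **(F3)** For log-concave $\nu$ and $r\geq2$, $\|z\|_{r,\nu}\le C_r\|z\|_{2,\nu}$, with $C_r$ depending only on $r$ [14].
* **(F4)** If a density is proportional to $e^{-V(z)-z^\top Bz/2}$ with $V$ convex and $B\succeq0$, its inverse covariance is at least $B$ [15]. Singular $B$ follows by a limit.
* **(F5)** For a log-concave probability density $\nu$ on $W$, $S\in\mathcal P_k$, $t>0$ and $\lambda\ge1$, we have $\nu(|S|\ge(4\lambda)^kt)\le\nu(|S|\ge t)^\lambda$. This is the comparison lemma of [10, §2], with the remark closing §1 there.

### A.1 Tame distributions

Define two seminorms, both vanishing on constants:
$$[G]=\|\nabla G\|_{6,\pi},\qquad\langle F\rangle=\max\Big\{\sup_W\|\nabla^2F\|,\ \|\nabla F\|_{2,\pi}\Big\}.$$
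Call $\nu\propto e^{-F}\pi$ *tame* if $\langle F\rangle\le\theta:=1/100$. Tame distributions are log-concave. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

**Lemma 1.** *Let $\nu\propto e^{-V}1_W$ be tame, and let $S$ have degree $m\le k+2$.*

*(i) For $r\ge1$, $\|G\|_{r,\nu}\le2\|G\|_{2r,\pi}$, and likewise with $\nu$ and $\pi$ exchanged. Hence $\|G-E_\nu G\|_{r,\nu}\le C\sqrt r\|\nabla G\|_{2r,\pi}$.*

*(ii) We have $\|S\|_{2,\gamma}\le C\|S\|_{1,\nu}$, $\ [S]\le C\|\nabla S\|_{2,\gamma}$, and $\|\nabla S\|_{2,\gamma}\le C\min\{\|\nabla S\|_{2,\nu},\|S\|_{1,\nu}\}$.*

*(iii) On $\mathbb R^d$, $|S(z)|\le C(L+|z|)^m\|S\|_{2,\gamma}$. If $m\le k$, then $\langle S\rangle\le CL^{k-2}[S]$.*

*(iv) Let $V$ be extended to a convex function $\mathbb R^d\to(-\infty,\infty]$. Then $V(z)\ge V(0)+L|z|/16$ for $|z|\ge L/2$. Under the density proportional to $e^{-V}$, the expectation of $|z|^j1_{|z|>L/2}$ is negligible for each fixed $j\ge0$.*

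*(v) If $v(z)=Az+u$ with $\|A\|,|u|\le1$, then $E_\nu(v\cdot\nabla V)=\operatorname{tr}A+O(\tau)$.*

*Proof.* (i) Normalize $E_\pi F=0$. The function $|\nabla F|$ is $\theta$-Lipschitz with mean at most $\theta$. Two uses of (F1) give $\|F\|_{r,\pi}\le2r\theta$ for integers $r\geq1$. Thus $E_\pi e^{2|F|}\le\sum_{r\ge0}(4e\theta)^r\le2$, and so
$$E_\pi(d\nu/d\pi)^2\le2,\qquad E_\nu(d\pi/d\nu)^2\le2.$$
Cauchy–Schwarz and (F1) give the claims.

(ii) By (F2) and the Paley–Zygmund inequality, the event $|S|\ge\|S\|_{2,\gamma}/2$ has $\gamma$-probability at least some $c_1>0$. Since $\gamma(W^c)\le d/L^2$, its $\pi$-probability is at least $c_1/2$. By (i), its $\nu$-probability is bounded below. This proves the first inequality. The others follow from it and (F2), applied to $S$ and to each partial derivative.

(iii) Mehler's formula for the orthonormal Hermite polynomials $\mathsf h_\alpha$ reads
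$$\sum_\alpha t^{|\alpha|}\mathsf h_\alpha(z)^2=(1-t^2)^{-d/2}e^{t|z|^2/(1+t)}.$$
With $t=(L+|z|)^{-2}$, it gives $\sum_{|\alpha|\le m}\mathsf h_\alpha(z)^2\le C(L+|z|)^{2m}$. Cauchy–Schwarz proves the first claim. For the second, apply the first to each entry of $\nabla^2S$, sum the squares, and use (F2) and (ii).

(iv) We have $|\nabla F(0)|\le\theta+\theta E_\pi|z|\le\sqrt d$. Hence, on $W$,
$$|z|^2/4-\sqrt d\,|z|\le V(z)-V(0)\le|z|^2+\sqrt d\,|z|.$$
We may assume $L\ge64\sqrt d$. The linear lower bound then holds on $|z|=L/2$, and convexity extends it outwards.

Let $\omega$ be the volume of the ball of radius $\sqrt d$. Then $\int e^{V(0)-V}\ge e^{-2d}\omega$, whereas
$$\int_{|z|>L/2}|z|^je^{-L|z|/16}dz\le Ce^{-L^2/64}\int e^{-L|z|/64}dz\le Ce^{-L^2/64}\omega.$$
The last integral equals $d!$ times the volume of the ball of radius $64/L$, which justifies the last step. The expectation is thus at most $Ce^{2d-L^2/64}$.

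(v) Integrate by parts with the field $\chi(2|z|/L)v(z)$, which vanishes on $\partial W$. By (iv), removing the cutoff has a negligible effect. ∎

**Lemma 2.** *If $\nu$ and $\nu'\propto e^{U}\nu$ are tame and $G\in C^1(W)$, then*
$$|E_{\nu'}G-E_\nu G|\le C[G][U],\qquad|E_{\nu'}G-E_\nu G-\operatorname{Cov}_\nu(G,U)|\le C[G][U]^2.$$

*Proof.* Each $\nu_t\propto e^{tU}\nu$, $0\le t\le1$, is tame. The first two derivatives of $t\mapsto E_{\nu_t}G$ are $E_{\nu_t}(\bar G\bar U)$ and $E_{\nu_t}(\bar G\bar U^2)$, where bars denote centering under $\nu_t$. Apply Hölder's inequality and Lemma 1(i) with $r=3$. ∎

### A.2 Polynomial tilts are rigid

The next lemma assumes that a polynomial is small under the *tilted* distribution, and concludes that it is small under the original one.

**Lemma 3.** *Let $\nu$ be tame, $S\in\mathcal P_k$ and $q=e^{-S}\nu/Z$. If $\sigma:=E_q|S|\le8^{-k}/100$, then $[S]\le C\sigma$ and $KL(q\|\nu)\le1$.*

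*Proof.* We may assume $\sigma>0$. Let $A=\{|S|<10\sigma\}$ and $A'=\{|S|<8^k\cdot10\sigma\}$. Markov's inequality gives $q(A)\ge0.9$.

Suppose that $\nu(A)\le1/2$. By (F5) with $\lambda=2$,
$$\nu(A')\ge1-(1-\nu(A))^2\ge\tfrac32\nu(A).$$
Since $|S|\le0.1$ on $A'\supset A$, we get $q(A')\ge\frac32e^{-0.2}q(A)>1$, which is impossible.

So $\nu(A)>1/2$, and (F5) gives $\nu(|S|\ge10\sigma(4\lambda)^k)\le2^{-\lambda}$ for all $\lambda\ge1$. Hence $E_\nu|S|\le C\sigma$, and Lemma 1(ii) bounds $[S]$. Finally $Z\ge e^{-10\sigma}/2$, so
$$KL(q\|\nu)=-E_qS-\log Z\le11\sigma+\log2\le1.\qquad∎$$

## B Accuracy of the fixed points

Let $\Lambda_i=\sup_W|\nabla R_i|$. From (1), (2), (6) and $L\le\rho n^{1/4}$,
$$[R_i]\le Cw_i\epsilon,\qquad\Lambda_i\le Cw_i\rho L^{2-k},\qquad\langle T-|z|^2/2\rangle+\sum_i\langle R_i\rangle\le C\rho\le\theta/2.\tag{7}$$

### B.1 Locating the site-approximations

**Proposition 4.** *A fixed point exists. At every fixed point,*
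$$[D_i]\le Cw_i\epsilon\quad\text{for all }i,\tag{8}$$
*and the conditionings of $p$, $q$ and all $h_i$ on $W$ are tame.*

By Lemma 1(iii) and (6), the bound (8) implies $\sum_i\langle D_i\rangle\le C\rho\le\theta/2$. Tameness then follows from (7). It remains to prove (8) and existence.

*Proof for $k\ge3$.*

**One site.** By (7), the oscillation of $R_i$ on $W$ is at most $2L\Lambda_i\le Cw_i\rho\le1$. Let $q$ be any positive continuous density on $W$, and let $\sigma_i\le1/2$ be the standard deviation of $R_i$ under $q$. With $\Phi(t)=e^t-1-t$, consider
$$J_i(S)=E_q\Phi(S-R_i),\qquad S\in\mathcal P_k.$$
This function is strictly convex and coercive. Its minimizer $S_i$ is characterized by the property that $qe^{S_i-R_i}$ is a probability density with the same moments as $q$ up to order $k$.

Since $\Phi(t)\le t^2$ on $[-1,1]$, comparison with the constant $E_qR_i$ gives $J_i(S_i)\le\sigma_i^2$. Also $\Phi(t)\ge\min(t^2,|t|)/3$, so $|t|\le\sqrt{3\Phi(t)}+3\Phi(t)$. Therefore
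$$E_q|S_i-E_qR_i|\le\sqrt3\sigma_i+3\sigma_i^2+\sigma_i\le5\sigma_i.\tag{9}$$
If $q$ is tame, then (9), Lemma 1(i)–(ii) and (7) give
$$[S_i]\le C\sigma_i\le Cw_i\epsilon.\tag{10}$$

**Every fixed point is tame.** At a fixed point, $D_i=S_i$ up to a constant. So $q\propto e^{-S}\nu$, where $S=\sum_i(S_i-E_qR_i)$ and $\nu\propto e^{-T}1_W$ is tame. The oscillation bound and (9) give $E_q|S|\le C\rho$. By Lemma 3,
$$[S]\le C\sum_i\sigma_i,\qquad KL(q\|\nu)\le1.$$

Lemma 1(i) gives $\|R_i-E_\nu R_i\|_{r,\nu}\le C\sqrt r\Lambda_i$ for all $r\geq1$. So, if $\Lambda_i>0$, the variable $X=(R_i-E_\nu R_i)^2/(C\Lambda_i^2)$ satisfies $E_\nu e^X\le2$ for a suitable $C$. The entropy inequality $E_qX\le KL(q\|\nu)+\log E_\nu e^X$ yields $\sigma_i\le C\Lambda_i$, which is trivial when $\Lambda_i=0$.

Thus $[S]\le C\rho L^{2-k}$, and $\langle S\rangle\le C\rho$ by Lemma 1(iii). So $q$ is tame, and (10) proves (8).

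**Existence.** Consider the compact convex set of $D\in\mathcal P_k$ with $D(0)=0$ and $\langle D\rangle\le\theta/2$. Each such $D$ defines a tame $q\propto e^{-T-D}1_W$. The minimizers $S_i$ depend continuously on $D$, by the implicit function theorem. By (10), the map $D\mapsto\sum_i(S_i-S_i(0))$ sends the set into itself. At a fixed point given by Brouwer's theorem, $P_i=T_i+S_i$ is a fixed point of EP. ∎

*Proof for $k=2$.* Here $T=|z|^2/2$ up to a constant.

**One site.** Suppose that $h_i\propto qe^{\eta_i}$ is log-concave and has the same mean and covariance as the Gaussian $q\propto e^{-P}$. Its tails are exponential, so we can integrate by parts on $\mathbb R^d$. For an affine field $v$,
$$E_{h_i}(v\cdot\nabla(P-\eta_i))=\operatorname{div}v=E_q(v\cdot\nabla P)=E_{h_i}(v\cdot\nabla P).$$
So $E_{h_i}(v\cdot\nabla\eta_i)=0$. Taking $v=\nabla D_i$ and using Cauchy–Schwarz,
$$\|\nabla D_i\|_{2,q}=\|\nabla D_i\|_{2,h_i}\le\|\nabla R_i\|_{2,h_i}.\tag{11}$$

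**Every fixed point is concentrated.** At a fixed point all hybrids are log-concave. Taking $v=z$ and summing over $i$ gives $\sum_iE_{h_i}(z\cdot\nabla\psi_i)=d$.

Let $\sigma^2=E_q|z|^2$ and $0<t\le1$. By convexity, $z\cdot\nabla\psi_i(z)\ge z\cdot\nabla\psi_i(tz)$. We split $\psi_i=T_i+R_i$, use moment matching on the first part, and use (1) and (F3) on the second:
$$d\ge t\sigma^2\big(1-C(t\sigma/\sqrt n)^{a-2}\big).$$
Take $t=\min(1,c_2\sqrt n/\sigma)$, with $c_2$ so small that the bracket is at least $1/2$. If $t<1$, then $d\ge c_2^2n/2$, which is false for small $c$. So $t=1$ and $\sigma^2\le2d$.

Now (1), (F3) and (11) give $\|\nabla D_i\|_{2,q}\le Cw_i\epsilon$. If $q=\mathcal N(m,B)$, then $\nabla D=B^{-1}(z-m)-z$, so
$$|m|^2+\operatorname{tr}\big((B^{-1/2}-B^{1/2})^2\big)=\|\nabla D\|_{2,q}^2\le C\epsilon^2\le1.$$
Hence $|m|\le1$ and $B\succeq I/3$. Every affine function $l$ therefore satisfies $\|l\|_{2,\gamma}\le C\|l\|_{2,q}$. Applying this to the partial derivatives of $D_i$ and using Lemma 1(ii) proves (8).

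**Existence.** Consider the families $(D_i)\in\mathcal P_2^N$ with $D_i(0)=0$, $T_i+D_i$ convex and $\sum_i\langle D_i\rangle\le\theta/2$. They form a compact convex set containing $0$.

For such a family, every hybrid is log-concave and tame on $W$. By Lemma 1(i) and (iv), it is integrable, $h_i(W)\ge1/2$ and $E_{h_i}|z|^4\le Cd^2$. Let $T_i+D_i'$, with $D_i'(0)=0$, be the result of updating site $i$. It is convex by (F4). Applying (11) to the updated Gaussian gives $\|\nabla D_i'\|_{2,h_i}\le Cw_i\epsilon$, so $D_i'$ satisfies (8) by Lemma 1(ii).

The map $(D_i)\mapsto(D_i')$ thus preserves the set. It is continuous by dominated convergence, using the growth bound in Lemma 1(iv). Brouwer's theorem concludes. ∎

### B.2 Proof of Theorem 1

We now replace $p$, $q$ and the $h_i$ by their conditionings on $W$. By Lemma 1(iv), this changes the quantities in (3)–(5) negligibly. By Lemma 1(ii)–(iv), moment matching becomes
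$$|E_{h_i}S-E_qS|\le\tau[S],\qquad S\in\mathcal P_k.\tag{12}$$
Write $\Delta(G)=E_qG-E_pG$.

**General statistics.** By (7) and (8), $[\eta_i]\le Cw_i\epsilon$. Lemma 2 gives
$$|(E_{h_i}-E_q)G|\le Cw_i\epsilon[G],\qquad|\Delta(G)|+|(E_p-E_{h_i})G|\le Cw\epsilon[G].\tag{13}$$

**Matched statistics.** For $S\in\mathcal P_k$, Lemma 2 and (12) give $|\operatorname{Cov}_q(S,\eta_i)|\le(Cw_i^2\epsilon^2+\tau)[S]$. Sum over $i$, and apply Lemma 2 to $p\propto qe^\eta$:
$$|\Delta(S)|\le(Cw^2\epsilon^2+\tau)[S].\tag{14}$$

**Integration by parts.** Let $v=Az+u$ with $\|A\|,|u|\le1$. The polynomials $v\cdot\nabla P$ and $v\cdot\nabla D_i$ belong to $\mathcal P_k$, and their seminorms are at most $Cn^C$. Lemma 1(v) for $h_i$ and $q$, together with (12), gives $E_{h_i}(v\cdot\nabla\eta_i)=O(\tau)$. Summing over $i$,
$$\sum_iE_{h_i}(v\cdot\nabla R_i)=E_q(v\cdot\nabla D)+O(\tau)=\operatorname{tr}A-E_q(v\cdot\nabla T)+O(\tau).$$
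Lemma 1(v) for $p$ gives $E_p(v\cdot\nabla R)=\operatorname{tr}A-E_p(v\cdot\nabla T)+O(\tau)$. Subtracting,
$$\Delta(v\cdot\nabla T)=\sum_i(E_p-E_{h_i})(v\cdot\nabla R_i)+O(\tau).\tag{15}$$
When $v=u$ is constant, (15) also holds with $\tilde T,\tilde R_i$ in place of $T,R_i$. Indeed $\partial_u(\tilde T_i-T_i)\in\mathcal P_k$, so (12) applies to it.

**Second moments.** Take $v=Az$. By (1) and (2),
$$[v\cdot\nabla R_i]\le Cw_i\epsilon,\qquad[v\cdot\nabla T^{(j)}]\le C\sqrt d\,\delta\le C\quad(j\ge3).$$
Inserting (13) and (14) into (15) gives
$$|\Delta(z^\top Az)|\le Cw^2\epsilon^2+\tau\qquad\text{whenever }\|A\|\le1.\tag{16}$$

**The mean.** Take $v=u$ in the version of (15) with tildes. The term $\partial_uT^{(3)}$, if present, is a quadratic form whose matrix has norm at most $Cw/\sqrt n$, so (16) applies. For $j\ge4$ we have $\partial_uT^{(j)}\in\mathcal P_k$ and $[\partial_uT^{(j)}]\le Cw\delta^2\le Cw/\sqrt n$, so (14) applies. Therefore
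$$\Delta(u\cdot z)=\sum_i(E_p-E_{h_i})(\partial_u\tilde R_i)+O\big(w^3\epsilon^2/\sqrt n+\tau\big).\tag{17}$$
By (1), $[\partial_u\tilde R_i]\le Cw_i\epsilon'$. With (13) and $\epsilon/\sqrt n\le\epsilon'$, the means $m_p,m_q$ of $z$ satisfy
$$|m_q-m_p|\le C\epsilon\epsilon'=C\sqrt n\,\delta^{a+b-3}.$$
This proves (3).

**The covariance.** By duality, (16) bounds the trace norm of $\Delta(zz^\top)$ by $C\epsilon^2$. Lemma 1(i), applied to linear functions, gives $|m_p|,|m_q|\le C$. So
$$\|m_qm_q^\top-m_pm_p^\top\|_{\rm tr}\le C\epsilon\epsilon'\le C\epsilon^2.$$
Since $\epsilon^2=n(d/n)^{a-1}$, this proves (4).

**Predictions.** As a function of $z$, $g$ has $j$-th derivative at most $Cn^{-j/2}$. Expand it to degree $k$ at $0$.

* The linear term contributes at most $C\epsilon\epsilon'/\sqrt n$ to $|\Delta(g)|$.
* The quadratic term contributes at most $C\epsilon^2/n$, by (16).
* A term of degree $3\le j\le k$ has seminorm at most $C\delta^{j-1}/\sqrt n\le C/n$. It contributes at most $C\epsilon^2/n$, by (14).
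* The remainder has seminorm at most $C\delta^k/\sqrt n\le C\epsilon/n$. It contributes at most $C\epsilon^2/n$, by (13).

As $\epsilon^2/n\le\epsilon\epsilon'/\sqrt n=\delta^{a+b-3}$, this proves (5). ∎

## C Sharpness of the bounds

### C.1 Proof of Theorem 2(i)

Let $Q$ be the orthogonal projection of $L^2(\pi)$ onto the orthogonal complement of $\mathcal P_k$.

**A polynomial far from $\mathcal P_k$.** We use the classical method of random signs [16]. Let $Y=\sum_{|\alpha|=k+1}\pm x^\alpha$, with independent uniform signs. For $|x|\le1$ we have $\sum_\alpha x^{2\alpha}\le1$, so Hoeffding's inequality gives $\Pr(|Y(x)|>t)\le2e^{-t^2/2}$.

By polarization, the Lipschitz constant of $Y$ on the unit ball is at most $C\sup|Y|$. That supremum is therefore at most twice the maximum over a fixed net of $e^{Cd}$ points. A union bound gives signs for which $\sup_{|x|\le1}|Y|\le C\sqrt d$.

On the other hand, the squared distance from $Y$ to $\mathcal P_k$ in $L^2(\gamma)$ is $\sum_\alpha\alpha!\ge d^{k+1}/(k+1)!$. Normalizing and using Lemma 1(ii), we obtain a homogeneous $Y_0$ of degree $k+1$ with
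$$\sup_{|x|\le1}|Y_0|\le1,\qquad\|QY_0\|_{2,\pi}^2\ge c_3d^k.\tag{18}$$
Put $Y_1(x)=\int_0^{x_1}Y_0(y,x_2,\dots,x_d)\,dy$. It is homogeneous of degree $k+2$ and bounded by $1$ on the unit ball.

**The sites.** By polarization, the derivatives of each fixed order of $\Gamma_j(x)=\chi(|x|)Y_j(x)$ are bounded in operator norm, uniformly in $d$. We shall choose a large $M$, then a small $t>0$, then a small $c$; in particular $M\delta\le1$. For $j=0,1$, let $\ell_j=1$ if $s\ge k+1+j$, and $\ell_j=M\delta$ otherwise. For $\xi\in\{0,1\}$, define
$$\phi_i(x)=\tfrac12|x|^2+t\,\ell_0^s\,\Gamma_0(x/\ell_0)+\xi t\,\ell_1^s\,\Gamma_1(x/\ell_1).$$
By scaling, (H2) holds with $K_i=Ct\le1$, where $C$ does not depend on $M$. For small $t$ the sites are $\frac12$-strongly log-concave, with $x^\star=0$ and $H=nI$.

In the coordinates $z$ we have $w=Ct$, $T=|z|^2/2$ and $R_i=R/n$, where
$$R=t(\lambda_0G_0+\xi\lambda_1G_1),\qquad G_j(z)=\chi\Big(\frac{|z|}{\sqrt n\,\ell_j}\Big)Y_j(z),$$
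$$\lambda_0d^{k/2}=M^{a-k-1}\epsilon,\qquad\lambda_1d^{k/2}=M^{b-k-2}\epsilon'.\tag{19}$$

**The leading term.** Take any fixed point, and condition on $W$ as in B.2. For $G\in C^1(W)$, the polynomial $G-QG$ has $\pi$-variance at most that of $G$. So $[G-QG]\le C[G]$ by Lemma 1, and $\Delta(G-QG)=O(\epsilon^2[G])$ by (14).

Apply Lemma 2 to the statistic $QG$ and the tilts $p\propto e^{-R}\pi$ and $q\propto e^{-D}\pi$. Since $QG$ is orthogonal to $D$ and to constants,
$$(E_p-E_q)G=-E_\pi(QG\,QR)+O(\epsilon^2[G]).$$
By (13), replacing $q$ with $h_i$ adds $O(\epsilon[G]/n)$.

Use this in (15) with $v=z$, and in (17) with $u$ the first basis vector, noting that $Q\partial_1\tilde R=Q\partial_1R$. Below, $o(\cdot)$ refers to $c\to0$, uniformly in $d$ and $n$. We obtain
$$\xi=0:\qquad\Delta(|z|^2)=-t^2\lambda_0^2I_0+o(\epsilon^2),$$
$$\xi=1:\qquad\Delta(z_1)=-t^2\lambda_0\lambda_1I_1+O(t^3\epsilon\epsilon')+o(\epsilon\epsilon'),$$
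where
$$I_0=E_\pi\big(Q(z\cdot\nabla G_0)\,QG_0\big),\qquad I_1=E_\pi\big(Q\partial_1G_1\,QG_0+Q\partial_1G_0\,QG_1\big).$$
The terms $E_\pi(Q\partial_1G_j\,QG_j)$ vanish because their two factors have opposite parity under $z\mapsto-z$.

**Removing the cutoffs.** The functions to which $Q$ is applied in $I_0,I_1$ are bounded by $C(1+|z|)^{k+2}$, and $G_j=Y_j$ on $|z|\le M\sqrt d$. By Cauchy–Schwarz, replacing $G_j$ with $Y_j$ changes $I_0$ and $I_1$ by at most
$$Cd^{k+2}\gamma(|z|>M\sqrt d)^{1/4}\le Cd^{k+2}e^{-(M-1)^2d/8}.$$
Fix $M$ so that this is at most $c_3/2$ for all $d\ge1$. We have $z\cdot\nabla Y_0=(k+1)Y_0$, $\partial_1Y_1=Y_0$ and $Q\partial_1Y_0=0$. So (18) gives $I_0,I_1\ge c_3d^k/2$.

By (19), the two leading terms have sizes at least $c_4t^2\epsilon^2$ and $c_4t^2\epsilon\epsilon'$. Choosing $t$ and then $c$ small makes the remainders at most half as large.

The case $\xi=1$ gives the lower bound for (3), and for (5) with $g(x)=x_1$. For $\xi=0$, Lemma 2 gives $|m_p|,|m_q|\le C\epsilon$. Since $|m_q-m_p|\le C\epsilon^2$, we have $|m_q|^2-|m_p|^2=O(\epsilon^3)$. In the coordinates $z$, the trace of the covariance error is therefore at least a constant times $\epsilon^2$ in absolute value. This gives the lower bound for (4). ∎

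### C.2 Proof of Theorem 2(ii)

Let $\zeta:[0,\infty)\to[0,1]$ be smooth, supported in $[1/4,4]$ and equal to $1$ on $[1/2,2]$. Put $\Gamma(x)=x_1\zeta(|x|)$, and compare the sites
$$\phi_i(x)=\tfrac12|x|^2\qquad\text{and}\qquad\phi_i(x)=\tfrac12|x|^2+t\delta^s\Gamma(x/\delta).$$
For a small constant $t$, both belong to the stated class, and they coincide near their mode $0$. The first target has mean $0$.

In the coordinates $z$, the second is proportional to $e^{-\lambda z_1\zeta}\gamma$, where $\zeta=\zeta(|z|/\sqrt d)$ and $\lambda=t\sqrt n\,\delta^{s-1}\le1$. By symmetry,
$$|E_pz_1|=\frac{E_\gamma\big(z_1\sinh(\lambda z_1\zeta)\big)}{E_\gamma\cosh(\lambda z_1\zeta)}\ge\lambda e^{-1/2}E_\gamma(z_1^2\zeta).$$
Finally,
$$E_\gamma(z_1^2\zeta)=\frac{E_\gamma(|z|^2\zeta)}d\ge\frac14\,\gamma\big(\tfrac12\sqrt d\le|z|\le2\sqrt d\big),$$
which is bounded below uniformly in $d$. Dividing by $\sqrt n$ shows that the two means differ by at least $c'\delta^{s-1}$. ∎
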